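\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{ARTIFICIAL INTELLIGENCE AND THE\\ LIMITS OF SPONTANEOUS COLLUSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much exploration rules out collusion between memoryless $\varepsilon$-greedy Q-learners. Banchio and Mantegazza (2022) give a threshold for the continuous-time approximation of two identical algorithms with identical initial estimates. We dispense with this symmetry. In every Prisoner's Dilemma in which mutual cooperation is efficient, we find a closed-form exploration rate above which any number of algorithms, on any network and with any learning rates and discount factors, learn to compete from every initial condition. The guarantee extends to the stochastic algorithms with small steps. It is sharp: below the threshold, algorithms that review their policies on a suitable common schedule collude for exponentially long times from an open set of initial estimates. When mutual cooperation is inefficient the guarantee can fail, because the algorithms may collude by taking turns.

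\medskip
\noindent\textbf{Keywords:} Q-learning, Collusion, Exploration, Global Stability\\
\textbf{JEL Classification Codes:} C73, D83, L41
\end{abstract}

\section{Introduction}

Firms that delegate pricing or bidding to learning algorithms may end up colluding without meaning to. Banchio and Mantegazza (2022), henceforth BM, trace one cause to \emph{spontaneous coupling}. Algorithms that rarely experiment switch actions together, and so come to overrate a dominated action. The natural remedy is to make them experiment more. A designer who wants to use this remedy needs to know how much is enough.

BM answer the question for two copies of one algorithm that start from the same estimates. Their Proposition~1 gives a critical exploration rate for Q-learning, and their Theorem~2 finds an open set of learning rates with a collusive steady state. Both results rest on their Assumption~S, which confines the continuous-time dynamics to a plane on which the two players always prefer the same action. Independent random experiments take real algorithms off that plane, and BM report chaotic behavior outside it. Their guarantees without symmetry, Theorems~3 and~4, require all actions to be learned at exactly the same rate. For ordinary Q-learning this means playing entirely at random.

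In this paper we find the threshold for the full system. Write $T>R>P>S$ for the payoffs of a Prisoner's Dilemma, and assume the usual condition $2R\ge T+S$, which covers every game for which BM compute a threshold. We give a rate $\varepsilon^*$, depending on the four payoffs alone, such that all continuous-time paths converge to defection if and only if $\varepsilon>\varepsilon^*$. The number of players, the interaction network, the initial estimates, and the individual learning rates and discount factors are arbitrary. When $T-P\ge R-S$, our rate coincides with BM's, which therefore holds far beyond their setting. In the remaining games it is strictly lower.

We then return to the discrete, stochastic algorithms. Above $\varepsilon^*$ they compete, up to an exponentially small probability, whether they recompute their greedy action in every period or with a short lag. Below $\varepsilon^*$, arbitrarily short lags can sustain collusion. We also determine exactly which relative learning rates permit collusion in games with strategic complements. Two applications follow. The first gives the threshold for two players who explore at different rates. The second shows that the condition $2R\ge T+S$ cannot be dropped.

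\subsection{Intuition}

Section~\ref{sec:model} sets up the model and its continuous-time limit, Section~\ref{sec:PD} states the main results, and Section~\ref{sec:general} derives them from a result on general learning rates. The key step is to study one algorithm, Alice's, against arbitrary opponents.

Suppose exploration is above the threshold. After a transient, Alice never strictly prefers to cooperate. She may still cooperate while her two estimates are tied. A tie is possible only when her estimates are inflated, and cooperating deflates them. They inflate again only when her opponents cooperate. Alice's estimates thus behave like a reserve, which is filled by the cooperation she receives and drained by the cooperation she gives.

We show that she gives back at most a fraction $\lambda<1$ of what she receives, however her opponents time or correlate their actions. The same is true of every player. Cooperation that circulates through the market shrinks at each step, so its total amount is finite.

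\subsection{Literature Review}

Simulations by Calvano et al.\ (2020) and Asker, Fershtman, and Pakes (2022) show that Q-learners can settle on supra-competitive prices. Continuous-time models of $\varepsilon$-greedy Q-learning in games appear in Gomes and Kowalczyk (2009) and Wunder, Littman, and Babes (2010). The closest paper to ours is BM. The model, the coupling mechanism, and the symmetric collusive steady state are theirs. Our contributions are global convergence without symmetry, the results for the stochastic process, and the turn-taking example.

Dolgopolov (2024) and Xu and Zhao (2024) study stochastic stability as exploration vanishes, and find that $\varepsilon$-greedy learners select the Nash equilibrium. We take a different limit, with fixed exploration and small steps. Conjeaud (2026) proves that defection prevails when exactly one of two algorithms never explores, and he studies unequal positive rates by simulation. Conjeaud, Abel, and Kalogeratos (2026) find numerically that simultaneous price revisions help collusion, which agrees with the role of a common schedule below. For Boltzmann Q-learning dynamics, which are smooth, Hussain et al.\ (2024) give exploration rates that suffice for convergence in network games.

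Our methods draw on several sources. Approximation by differential inclusions follows Filippov (1988), Bena\"im, Hofbauer, and Sorin (2005), and Roth and Sandholm (2013). We discard sliding on repelling surfaces, in the spirit of the regular trajectories of Barles, Briani, and Chasseigne (2013). The convergence proof combines a storage function (Willems, 1972) with a small-gain argument (Zames, 1966). Q-learners that hold their policy fixed over phases are studied by Arslan and Y\"uksel (2017).

\section{Model}\label{sec:model}

\subsection{Learning Algorithms on a Network}

There are $N\ge2$ players. Each chooses $C$ or $D$ in every period. The pairwise payoffs are
\[
r(D,C)=T\;>\;r(C,C)=R\;>\;r(D,D)=P\;>\;r(C,D)=S .
\]
Player $i$ receives $\sum_j w_{ij}\,r(a^i,a^j)$, where $w_{ij}\ge0$, $w_{ii}=0$ and $\sum_j w_{ij}=1$. We allow additional bounded payoff noise that has mean zero given the past and the current actions. This covers random matching and common demand shocks.

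Player $i$ holds estimates $Q^i=(Q^i_C,Q^i_D)$ and a \emph{preferred action}, coded as $x^i=1$ for $C$ and $x^i=0$ for $D$. Independently of the others, she plays her preferred action with probability $1-\varepsilon$ and a uniformly random action with probability $\varepsilon\in(0,1)$. After playing $a$ and receiving $r^i(k)$ in period $k$, she updates only the estimate of $a$:
\[
Q^i_a(k+1)=Q^i_a(k)+\eta\alpha_i\big[r^i(k)+\gamma_i\max Q^i(k)-Q^i_a(k)\big].
\]
Here $\alpha_i>0$ and $\gamma_i\in[0,1)$ are individual parameters, and $\eta\le 1/\max_i\alpha_i$ scales the step size.

In each of her \emph{review periods}, which include period $0$, a player resets her preferred action to a maximizer of $Q^i$, breaking ties arbitrarily. The \emph{lag} is at most $\delta$ if each player's consecutive reviews are at most $\delta/\eta$ periods apart. \emph{Standard} Q-learning, the algorithm in BM, reviews in every period and has lag $\eta$.

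Let $\tilde T,\tilde R,\tilde P,\tilde S$ be the expected payoffs against an exploring opponent with the corresponding preferred action. For example, $\tilde T=(1-\frac\varepsilon2)T+\frac\varepsilon2P$ and $\tilde S=(1-\frac\varepsilon2)S+\frac\varepsilon2R$. The dynamics depend on three positive numbers,
\[
b=\tilde T-\tilde P,\qquad c_0=\tilde P-\tilde S,\qquad c_1=\tilde T-\tilde R .
\]
We subtract $\tilde P$ from all payoffs and $\tilde P/(1-\gamma_i)$ from $i$'s estimates, which does not affect play. With $y^i=\sum_jw_{ij}x^j$, the expected payoff of action $a$ is then $r_a(y^i)$, where
\[
r_D(y)=by,\qquad r_C(y)=by-c(y),\qquad c(y)=(1-y)c_0+yc_1 .
\]

The preferred action is updated at the high rate $h=1-\varepsilon/2$ and the other at the low rate $l=\varepsilon/2$. Put $\rho=h-l$, $\pi_C(x^i)=l+\rho x^i$ and $\pi_D(x^i)=h-\rho x^i$. Then
\begin{equation}\label{eq:alg}
\begin{aligned}
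Q(k+1)&=Q(k)+\eta\big[F(Q(k),x(k))+\xi(k+1)\big],\\
F^i_a(Q,x)&=\alpha_i\,\pi_a(x^i)\big[r_a(y^i)+\gamma_i\max Q^i-Q^i_a\big],
\end{aligned}
\end{equation}
where $\xi$ is a martingale difference sequence. Fix a box $\K=[-L,L]^{2N}$, as large as we like, such that each $(1-\gamma_i)L$ exceeds the bound on absolute payoffs. The estimates never leave $\K$ if they start there, and $\xi$ is then uniformly bounded. All norms are sup norms. The \emph{competitive steady state} $Q^*$ has $(Q^i_C,Q^i_D)=(-c_0,0)$ for all $i$.

\subsection{The Continuous-Time Limit}

Write $Z^i=Q^i_C-Q^i_D$ and $G^i=F^i_C-F^i_D$.

\begin{definition}
A \emph{fluid path} is a locally Lipschitz function $Q(t)$, together with a measurable family of distributions $\mu_t$ over $x\in\{0,1\}^N$, such that for almost every $t$ and all $i$:
\begin{itemize}
\item[(F1)] $\dot Q=\E_t[F(Q,x)]$, where $\E_t$ is the expectation under $\mu_t$;
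\item[(F2)] $\mu_t$-almost surely, $x^i=1$ if $Z^i>0$ and $x^i=0$ if $Z^i<0$;
\item[(F3)] if $Z^i=0$, then $\E_t[x^iG^i(Q,x)]\le0$.
\end{itemize}
We write $\bar x^i=\E_t[x^i]$ and $\bar y^i=\E_t[y^i]$. A \emph{coupled steady state} is a constant fluid path with $Z^i=0$ and $0<\bar x^i<1$ for all $i$.
\end{definition}

Conditions (F1) and (F2) are the Filippov inclusion used by BM. They allow any correlation among indifferent players, so an initial condition may have many continuations. Condition (F3) rules out sliding along a surface that repels the estimates. The algorithms obey it in the limit.

\begin{proposition}\label{prop:fluid}
Place $Q(k)$ at time $k\eta$ and interpolate linearly. For all $t_*,\zeta>0$ there are $\delta_0,K,\kappa>0$ with the following property. If $Q(0)\in\K$ and both $\eta$ and the lag are at most $\delta_0$, then on any given time window of length $t_*$ the estimates stay within $\zeta$ of some fluid path in $\K$ with probability at least $1-Ke^{-\kappa/\eta}$.
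\end{proposition}

All proofs are in the Appendix.

\section{Q-learning without Symmetry}\label{sec:PD}

\subsection{Theoretical Results}

Define $\varepsilon^*\in(0,1)$ by
\begin{equation}\label{eq:threshold}
\varepsilon^*(2-\varepsilon^*)=
\begin{cases}
\dfrac{4(R-P)}{\big(\sqrt{T-P}+\sqrt{R-S}\big)^2} & \text{if } T-P\ge R-S,\\[3ex]
\dfrac{2(R-P)}{(T-P)+(R-S)} & \text{if } T-P\le R-S.
\end{cases}
\end{equation}
The next two theorems hold for every $N$, $(w_{ij})$, $(\alpha_i)$ and $(\gamma_i)$.

\begin{theorem}\label{thm:main}
Let $2R\ge T+S$. If $\varepsilon>\varepsilon^*$, every fluid path, from every initial condition, converges to $Q^*$. If $\varepsilon\le\varepsilon^*$, there is a coupled steady state.
\end{theorem}

The same threshold governs the stochastic algorithms.

\begin{theorem}\label{thm:stoch}
Let $2R\ge T+S$.
\begin{itemize}
\item[(i)] Suppose $\varepsilon>\varepsilon^*$. For every $\zeta>0$ there are $t_*,\delta_0,K,\kappa>0$ such that, whenever $Q(0)\in\K$ and both $\eta$ and the lag are at most $\delta_0$,
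\[
\mathbb P\big(\|Q(k)-Q^*\|\le\zeta\text{ and }x(k)=0\big)\ge 1-Ke^{-\kappa/\eta}\qquad\text{for all }k\ge t_*/\eta .
\]
\item[(ii)] Suppose $\varepsilon<\varepsilon^*$. There is $\tau\in(0,1)$ such that, for every small $\delta>0$, there are a nonempty open set $\mathcal U\subset\mathbb R^{2N}$ and $K,\kappa>0$ with the following property. Divide play into phases of alternating lengths $\lfloor\tau\delta/\eta\rfloor$ and $\lfloor(1-\tau)\delta/\eta\rfloor$, and let all players review at the start of each phase. If $Q(0)\in\mathcal U$ and $\eta$ is small, then for every $n$, with probability at least $1-nKe^{-\kappa/\eta}$, all players prefer $C$ in the first $n$ odd phases and $D$ in the first $n$ even phases.
\end{itemize}
\end{theorem}

\subsection{Sketch of the Proofs}

For convergence, fix one player and let $v=(1-\gamma)\max Q$ be her estimated payoff per period. We first show that eventually $Z\le0$, with equality only if $v\ge v_D:=lc_0/\rho$. We then measure her reserve by
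\begin{equation}\label{eq:W}
W=\frac1{\alpha(1-\gamma)}\int_{v_D}^{v}f(u)\,du,\qquad
f(u)=\begin{cases}\dfrac{u-v_D}{u(u+c_0)}&\text{if }u\ge v_D,\\[1ex] 0&\text{otherwise.}\end{cases}
\end{equation}
This is the total time she would spend preferring $C$ if she started indifferent at level $v$ and all her opponents preferred $D$. We prove that
\[
\dot W\le\lambda\bar y-\bar x\qquad\text{for some }\lambda<1,
\]
whatever the opponents do. While she is indifferent, the inequality follows from the condition that excludes a coupled steady state. While she strictly prefers $D$, it needs a second condition, which limits how fast the reserve refills. The assumption $2R\ge T+S$ ensures that the first condition implies the second.

For collusion, we impose the alternating pattern on all players. Their estimates then follow a contraction and have an attracting periodic orbit. If $\tau$ is the share of cooperation at the coupled steady state, each player's orbit is centered on her indifference line. Every review therefore selects the action that we imposed.

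\subsection{Interpretation}

BM's leading example is the contribution game $(T,R,P,S)=(2+g,2g,2,g)$ with $1<g<2$. There \eqref{eq:threshold} gives $\varepsilon^*=1-\sqrt{(2-g)/g}$, the rate in their Proposition~1. Theorem~\ref{thm:main} shows that no asymmetric cycle or chaotic attractor survives above it.

For general payoffs, the existence condition in BM's Appendix~D rearranges to the first line of \eqref{eq:threshold}. When $T-P<R-S$ the second line is strictly smaller. Between the two rates, any collusive steady state of the Filippov inclusion violates (F3), and the algorithms compete.

Theorem~\ref{thm:stoch}(i) includes standard Q-learning. Part~(ii) shows that no lower threshold is valid for the class of algorithms covered by part~(i). It uses a particular review schedule, and we do not claim that standard Q-learning colludes at every $\varepsilon<\varepsilon^*$.

\section{General Learning Rates}\label{sec:general}

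A designer can also change the rates $h$ and $l$ directly, for example by giving experiments more weight or by updating unplayed actions from counterfactual payoffs. Now let $\varepsilon\in[0,1)$, and let $0<l<h$ be any rates with $h+l=1$. As before, $\rho=h-l$. We consider any process in $\K$ that satisfies \eqref{eq:alg} with uniformly bounded martingale differences, and whose preferred actions are set at reviews. In BM's terminology these are reinforcers with a linear update and relative learning rates $h$ and $l$. Proposition~\ref{prop:fluid} continues to hold. Define
\[
\bar c=\begin{cases}hc_1+lc_0&\text{if }c_1\le c_0,\\ \big(h\sqrt{c_1}+l\sqrt{c_0}\big)^2&\text{if }c_1\ge c_0,\end{cases}
\]
and consider the condition
\begin{equation}\label{eq:N}
h\rho b<\Big(1+hl+2\sqrt{hl(1+h)}\Big)c_0 .
\end{equation}

\begin{proposition}\label{prop:gain}
Suppose $\rho b<\bar c$ and \eqref{eq:N} holds. There is $\lambda<1$, depending only on $b,c_0,c_1,h$, such that along any fluid path each player $i$ has a finite constant $K_i$ with
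\[
\int_0^t\bar x^i\,ds\le\lambda\int_0^t\bar y^i\,ds+K_i\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{theorem}\label{thm:general}
Consider any Prisoner's Dilemma and any rates $h,l$.
\begin{itemize}
\item[(i)] If $\rho b<\bar c$ and \eqref{eq:N} holds, every fluid path converges to $Q^*$ and the conclusion of Theorem~\ref{thm:stoch}(i) holds.
\item[(ii)] If $\rho b\ge\bar c$, there is a coupled steady state. If $\rho b>\bar c$, the conclusion of Theorem~\ref{thm:stoch}(ii) holds.
\end{itemize}
\end{theorem}

Suppose actions are weak strategic complements, meaning $T-R\le P-S$. Then $c_1\le c_0$, so $\bar c\le c_0$ and \eqref{eq:N} follows from $\rho b<\bar c$. The latter inequality reads $h(b-c_1)<l(b+c_0)$, and we obtain the following.

\begin{corollary}
If $T-R\le P-S$, every fluid path converges to $Q^*$ if and only if
\[
\frac lh>\frac{\tilde R-\tilde P}{\tilde T-\tilde S}.
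\]
\end{corollary}

The right-hand side is Rapoport's (1967) index of cooperation for the expected payoffs. For these games and algorithms, the corollary closes the gap between BM's Theorem~2, under which some unequal rates permit coupling, and their Theorem~3, under which equal rates prevent it.

\section{Application: Unequal Exploration}

Proposition~\ref{prop:gain} concerns one algorithm at a time, so it also applies when firms choose different exploration rates. Let two Q-learners play the contribution game with rates $\varepsilon_1,\varepsilon_2\in(0,1)$. Each player then has her own $h$, $l$ and $b$ in \eqref{eq:alg}.

\begin{proposition}\label{prop:unequal}
For any learning rates and discount factors, every fluid path converges to $Q^*$ if and only if
\[
(1-\varepsilon_1)(1-\varepsilon_2)<\frac{2-g}{g}.
\]
In that case the conclusion of Theorem~\ref{thm:stoch}(i) holds.
\end{proposition}

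In particular, it is enough to regulate one firm. If $\varepsilon_1\ge2(g-1)/g$, both algorithms learn to compete at any positive exploration rate of the other.

\section{Application: Turn-Taking}

If the temptation payoff is very large, a short spell of cooperation by one player can refill her opponent's reserve completely. The algorithms can then collude without ever preferring $C$ at the same time, much as in bid rotation. No symmetric analysis can detect this.

\begin{proposition}\label{prop:turns}
Consider two standard Q-learners with $\alpha_i=1$ and $\gamma_i=9/10$, and payoffs $(T,R,P,S)=(1,R,0,-R)$. Fix a sufficiently small $\varepsilon>0$, and then a sufficiently small $R>0$. Then $\varepsilon>\varepsilon^*$. Nevertheless, there are a nonempty open set of initial estimates and $t_*,K,\kappa>0$ such that the following holds for small $\eta$ and every $n$, with probability at least $1-nKe^{-\kappa/\eta}$. Play begins with $n$ consecutive blocks of at most $t_*/\eta$ periods each. In each block one player always prefers $D$, while the other prefers $C$ in at least $6/\eta$ periods. The roles alternate between blocks.
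\end{proposition}

Thus the assumption $2R\ge T+S$ cannot be removed from Theorem~\ref{thm:stoch}, nor condition \eqref{eq:N} from Theorem~\ref{thm:general}.

\section{Conclusion}

When mutual cooperation is efficient, one number computed from the stage game tells a designer how much exploration guarantees competition. The designer does not need to know how many algorithms are present, whom they meet, or how they were initialized. Our results concern two actions and linear updates. They leave open the exact threshold in games that permit turn-taking, and whether standard Q-learning can be made to compete with less exploration than the class as a whole.

\appendix
\section{Proofs}

We use three elementary facts. First, the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Second, every box $\K$ as in Section~\ref{sec:model} is forward invariant for fluid paths, because a coordinate with $|Q^i_a|=\|Q^i\|\ge L$ moves toward zero. Hence fluid paths are bounded. Third, for fixed $x$ the flow of $F(\cdot,x)$ preserves $\K$ and shrinks distances by the factor $e^{-\nu t}$, where $\nu=l\min_i\alpha_i(1-\gamma_i)$. Indeed, if two solutions are at distance $d$, then in any coordinate attaining that distance the absolute difference has derivative at most $\alpha_i\pi_a(\gamma_i-1)d$.

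\paragraph{Proof of Proposition \ref{prop:fluid}.}
Let $\Lambda$ bound $\|F\|+\|\xi\|$ on $\K$. For $\sigma\ge0$, a \emph{$\sigma$-path} is a $\Lambda$-Lipschitz function $Q(t)\in\K$, with measurable $\mu_t$, such that for all $i$ and all $s<t$:
\begin{itemize}
\item[(a)] $\big\|Q(t)-Q(s)-\int_s^t\E[F]\big\|\le\sigma$;
\item[(b)] at almost every time, $\bar x^i=1$ if $Z^i>\sigma$ and $\bar x^i=0$ if $Z^i<-\sigma$;
\item[(c)] $Z^i(t)^+-Z^i(s)^+\ge\int_s^t\E[x^iG^i]-\sigma$.
\end{itemize}

\begin{lemma}\label{lem:approx}
(i) The $0$-paths are exactly the fluid paths in $\K$. If $\sigma_n\to0$, any sequence of $\sigma_n$-paths on a compact interval has a subsequence that converges to a fluid path, uniformly in $Q$ and weak* in $\mu$.

(ii) For all $\sigma,t_*>0$ there are $\delta_0,K,\kappa>0$ such that, if $\eta$ and the lag are at most $\delta_0$, the interpolated algorithm is a $\sigma$-path on any given window of length $t_*$ with probability at least $1-Ke^{-\kappa/\eta}$, conditionally on the history before the window. Here $\mu_t$ is the point mass at $x(\lfloor t/\eta\rfloor)$.
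\end{lemma}

\begin{proof}
(i) For $\sigma=0$, (a) and (b) are (F1) and (F2). Given these, $\frac d{dt}(Z^i)^+$ equals $\E[x^iG^i]$ almost everywhere on $\{Z^i\ne0\}$, and it vanishes almost everywhere on $\{Z^i=0\}$. So (c) is equivalent to (F3).

The Arzel\`a--Ascoli and Banach--Alaoglu theorems give a convergent subsequence. Conditions (a) and (c) pass to the limit because each $F(\cdot,x)$ is continuous. On a compact interval where the limit has $Z^i>0$, we have $\bar x^i_n=1$ almost everywhere for large $n$, and hence $\bar x^i=1$. The case $Z^i<0$ is the same.

(ii) Over the window, the partial sums of $\eta\,\xi^i_a(k+1)$ and of $\eta\,x^i(k)\xi^i_a(k+1)$ are martingales with $O(1/\eta)$ increments of size $O(\eta)$. By the maximal Azuma--Hoeffding inequality, they all stay below $\sigma/8$ in absolute value with probability at least $1-Ke^{-\kappa/\eta}$. On this event (a) holds for small $\eta$, since interpolation adds an error of $O(\eta)$. Condition (b) holds if $2\Lambda\delta_0<\sigma$, because $Z^i$ has moved by at most $2\Lambda\delta_0$ since the last review.

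For (c), let $k<k'$ be consecutive reviews of player $i$. Then $x^i(k)$ is a subgradient of $z\mapsto z^+$ at $Z^i(k)$, and $x^i$ is constant until $k'$. Therefore
\[
Z^i(k')^+-Z^i(k)^+\ge\sum_{j=k}^{k'-1}x^i(j)\big(Z^i(j+1)-Z^i(j)\big).
\]
Sum over the review intervals contained in $[s,t]$ and use \eqref{eq:alg}. The noise contributes at most $\sigma/2$. Interpolation and the incomplete intervals at the two ends contribute $O(\delta_0)$.
\end{proof}

By part (i), for each $\zeta$ there is $\sigma>0$ such that every $\sigma$-path on $[0,t_*]$ is within $\zeta$ of a fluid path in $\K$. Part (ii) now gives the proposition. The lemma also shows that a fluid path exists from every initial condition. \qed

\medskip
The remaining proofs use the quantities
\begin{gather*}
v_D=\frac{lc_0}\rho,\qquad v_C=b-\frac{hc_1}\rho,\\
H(v)=h^2v(b-c_1-v)-l^2(v+c_0)(b-v).
\end{gather*}

\begin{lemma}\label{lem:H}
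The maximum of $H$ on $[v_D,\infty)$ has the sign of $\rho b-\bar c$. If $\rho b<\bar c$, then $v_C<v_D$. If $\rho b\ge\bar c$, the largest root $v^*$ of $H$ satisfies $\max\{v_C,v_D\}\le v^*<b-c_1$, and the first inequality is strict if $\rho b>\bar c$.
\end{lemma}

\begin{proof}
Let $m_j=hlc_j/\rho$. Then
\begin{align*}
hv&=m_0+h(v-v_D), & h(b-c_1-v)&=m_1-h(v-v_C),\\
l(v+c_0)&=m_0+l(v-v_D), & l(b-v)&=m_1-l(v-v_C).
\end{align*}
Since $h^2-l^2=\rho$, it follows that
\begin{equation}\label{eq:H}
H(v)/\rho=m_1(v-v_D)-m_0(v-v_C)-(v-v_D)(v-v_C).
\end{equation}
With $z=v-v_D$ and $d=v_D-v_C$, this equals $-z^2+(m_1-m_0-d)z-m_0d$, which is strictly decreasing in $d$ for each $z\ge0$. Let $d^*=\big((\sqrt{m_1}-\sqrt{m_0})^+\big)^2$. At $d=d^*$ the expression is $-z^2-(m_0-m_1)z$ if $m_1\le m_0$, and $-(z-\sqrt{m_0d^*})^2$ otherwise. In both cases its maximum over $z\ge0$ is zero. So the maximum of $H$ has the sign of $d^*-d=(\rho b-\bar c)/\rho$. If this is negative, then $d>0$.

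Now let $\rho b\ge\bar c$. Then $v^*\ge v_D$, strictly if $\rho b>\bar c$. By \eqref{eq:H}, $H>0$ on $[v_D,v_C]$ whenever $v_D<v_C$, which gives the lower bound. For $v\ge\max\{v_D,b-c_1\}$ we have $hv\ge l(v+c_0)$ and $v>v_C$, so
\[
H(v)\le l(v+c_0)\big[h(b-c_1-v)-l(b-v)\big]=-\rho\, l(v+c_0)(v-v_C)<0 .
\]
Hence $v^*<b-c_1$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:gain}.}
Fix a player, drop her index, and rescale time so that $\alpha=1$. All we use about her opponents is that $y\in[0,1]$. Let $v=(1-\gamma)\max Q$. From \eqref{eq:alg},
\begin{equation}\label{eq:G}
G=\begin{cases}\rho(by-v)-hc(y)-lZ&\text{if }x=1,\ Z\ge0,\\ \rho(v-by)-lc(y)-lZ&\text{if }x=0,\ Z\le0.\end{cases}
\end{equation}
Put $v_-=\max\{v_C,-hc_0/\rho\}$ and $v_+=\min\{v_D,\,b+lc_1/\rho\}$. Since $v_C<v_D$, we have $v_-<v_+$. Both lines of \eqref{eq:G} are affine in $y$. Checking $y=0$ and $y=1$ gives
\begin{equation}\label{eq:Gbound}
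G\le\begin{cases}\rho(v_--v)-lZ&\text{if }x=1,\ Z\ge0,\\ \rho(v-v_+)-lZ&\text{if }x=0,\ Z\le0.\end{cases}
\end{equation}
Define $\mathcal D=\{Z<0\}\cup\{Z=0,\ v\ge v_+\}$.

\medskip\noindent\emph{Step 1: the path reaches $\mathcal D$.}
Suppose it does not. At almost every time with $Z=0$ we have $\E[G]=0$, so (F3) gives $\E[(1-x)G]\ge0$. At such times $v<v_+$, so $G<0$ on $\{x=0\}$. Hence $\bar x=1$. The same holds when $Z>0$. Thus almost everywhere
\[
\frac d{dt}(hQ_D-lQ_C)=hl\big(c(\bar y)+Z\big)\ge hl\min\{c_0,c_1\}>0,
\]
which contradicts boundedness.

\medskip\noindent\emph{Step 2: $\mathcal D$ is forward invariant.}
Let the path be in $\mathcal D$ at $t_0$. Let $t_1$ be the supremum of the times $t$ such that it stays in $\mathcal D$ on $[t_0,t]$, and suppose $t_1<\infty$.

Suppose first that the path is outside $\mathcal D$ at $t_1$. Then $t_1>t_0$, $Z(t_1)=0$ and $v(t_1)<v_+$. Just before $t_1$ we have $v<v_+$, and hence $Z<0$. By \eqref{eq:Gbound}, $e^{lt}Z$ is decreasing there. So $Z(t_1)<0$, a contradiction.

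The path is therefore in $\mathcal D$ at $t_1$. Since $\{Z<0\}$ is open, $Z(t_1)=0$ and $v(t_1)\ge v_+$. On a short interval after $t_1$ we have $v>v_-$. There $\dot Z<0$ whenever $Z>0$, so $Z\le0$ throughout. By the definition of $t_1$, this interval contains a time $t_2>t_1$ with $Z=0$ and $v_-<v<v_+$. By \eqref{eq:Gbound} and continuity, $G<0$ near $t_2$ for all $x$ and $y$. Then $Z>0$ just before $t_2$, again a contradiction.

\medskip\noindent\emph{Step 3: the level during indifference.}
Almost everywhere, the derivative of $\max Q$ equals $\dot Q_a$ for a maximizing action $a$. When $v\ge b$ it is at most $l(b-v)$, so $\limsup v\le b$. Together with Steps 1 and 2, this shows that from some time on $Z\le0$, $v=(1-\gamma)Q_D$, and
\begin{equation}\label{eq:range}
Z=0\quad\Longrightarrow\quad v_D\le v<b+lc_1/\rho .
\end{equation}
From then on the function $W$ in \eqref{eq:W} satisfies $\dot W=f(v)\dot Q_D$.

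\medskip\noindent\emph{Step 4: times with $Z=0$.}
Let $J(x,y)=hvF_C-l(v+c_0)F_D$. Almost everywhere on $\{Z=0\}$ we have $\dot Q_C=\dot Q_D$, so
\[
\E[J]=\rho(v-v_D)\dot Q_D=\rho v(v+c_0)\dot W .
\]
The function $J$ is affine in $y$, and
\begin{align*}
J(0,0)&=0, & J(0,1)&=-hl\big[c_1v+c_0(b-v)\big],\\
J(1,0)&=-\rho v(v+c_0), & J(1,1)&=H(v).
\end{align*}
By \eqref{eq:range}, $c_1v\ge lc_0c_1/\rho>c_0(v-b)$, so $J(0,1)<0$. By Lemma~\ref{lem:H}, the ratio $-H(v)/\big(\rho v(v+c_0)\big)$ is positive on $[v_D,\infty)$. It tends to $1$ at infinity, so it is bounded below by some $\theta\in(0,1)$. Therefore
\[
\dot W\le-\E\big[x(1-y)+\theta xy\big]\le(1-\theta)\bar y-\bar x .
\]

\medskip\noindent\emph{Step 5: times with $Z<0$.}
Here $\bar x=0$. Since $f(v)>0$ only if $v>0$,
\[
\dot W=hf(v)(b\bar y-v)\le hf(v)(b-v)\,\bar y .
\]
For $v\ge v_D$, write $v=(l+z)c_0/\rho$ with $z\ge0$. The inequality $hf(v)(b-v)<1$ becomes
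\[
\frac{h\rho b}{c_0}\,z<hl+(1+hl)z+(1+h)z^2 .
\]
It holds at $z=0$. For $z>0$ it follows from \eqref{eq:N} and $hl+(1+h)z^2\ge2z\sqrt{hl(1+h)}$. The continuous function $hf(v)(b-v)$ is positive only within the compact set $[v_D,b]$, so its supremum $\lambda'$ is less than $1$.

Let $\lambda=\max\{1-\theta,\lambda'\}$. We have shown that $\dot W\le\lambda\bar y-\bar x$ at almost all large times. Integrating and using $W\ge0$ completes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:general}(i).}
Let $X(t)=\max_i\int_0^t\bar x^i$. Since $\bar y^i=\sum_jw_{ij}\bar x^j$, Proposition~\ref{prop:gain} gives $X(t)\le\lambda X(t)+\max_iK_i$. So every $\bar x^i$ is integrable on $[0,\infty)$. Hence $\dot Q=F(Q,0)+\psi(t)$ with $\psi$ integrable. Since $F(Q^*,0)=0$, contraction yields
\[
\|Q(t)-Q^*\|\le e^{-\nu t}\|Q(0)-Q^*\|+\int_0^te^{-\nu(t-s)}\|\psi(s)\|\,ds\longrightarrow0 .
\]

For the stochastic statement we may take $\zeta<c_0/4$. Within distance $\zeta$ of $Q^*$ every $Z^i$ is below $-c_0/2$, so the open ball of radius $\zeta/2$ around $Q^*$ is forward invariant. There is a time $t_*$ by which every fluid path in $\K$ has entered this ball. Otherwise there would be paths that avoid it on $[0,n]$ for every $n$, and Lemma~\ref{lem:approx}(i) with a diagonal argument would give a path that avoids it forever.

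Apply Proposition~\ref{prop:fluid} with tolerance $\zeta/2$ to the window $[k\eta-t_*,k\eta]$. With the stated probability, $\|Q(k)-Q^*\|\le\zeta$. If $2\Lambda\delta_0<c_0/2$, then each $Z^i$ was also negative at player $i$'s last review, so $x(k)=0$. \qed

\paragraph{Proof of Theorem \ref{thm:general}(ii).}
Let $v^*$ be as in Lemma~\ref{lem:H}, and let $Q^\circ$ be the point with $Q^i_C=Q^i_D=v^*/(1-\gamma_i)$ for all $i$. At $Q^\circ$, the vector $F^i/\alpha_i$ equals
\[
\phi_1=\big(h(b-c_1-v^*),\ l(b-v^*)\big)\quad\text{or}\quad\phi_0=-\big(l(v^*+c_0),\ hv^*\big),
\]
according as all players prefer $C$ or all prefer $D$. The first vector is positive, the second is negative, and they are collinear because $H(v^*)=0$. So $\tau\phi_1+(1-\tau)\phi_0=0$ for some $\tau\in(0,1)$. Mixing the two profiles with these weights satisfies (F1) and (F2). It satisfies (F3) because $\phi_{1,C}-\phi_{1,D}=-\rho(v^*-v_C)\le0$. This is a coupled steady state.

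Now let $\rho b>\bar c$, so that $v^*>v_C$. Impose $x(t)=1$ for all players on $[0,\tau\delta)$ and $x(t)=0$ on $[\tau\delta,\delta)$. The time-$\delta$ map of $\dot Q=F(Q,x(t))$ is a contraction of $\K$, so there is a periodic solution $\hat Q$. We claim that for each player
\begin{equation}\label{eq:center}
\begin{aligned}
\hat Z^i(0)&=\tfrac12\alpha_i\tau\rho(v^*-v_C)\delta+O(\delta^2),\\
\hat Z^i(\tau\delta)&=-\tfrac12\alpha_i\tau\rho(v^*-v_C)\delta+O(\delta^2).
\end{aligned}
\end{equation}

Drop the index, and put $u=\hat Q-Q^\circ$ and $\psi_a(u)=\gamma\max u-u_a$. Then $\dot u_a=\alpha[\phi_{x,a}+\pi_a(x)\psi_a(u)]$. Integrating over one period gives
\begin{equation}\label{eq:avg}
\int_0^\delta\pi_a(x(t))\,\psi_a(u(t))\,dt=0,\qquad a=C,D .
\end{equation}
Since $u$ varies by $O(\delta)$, \eqref{eq:avg} implies $\psi(u)=O(\delta)$. Since $\|\psi(u)\|\ge(1-\gamma)\|u\|$, we get $u=O(\delta)$. Hence, up to an error of $O(\delta^2)$, $u$ runs at constant speed along the segment from $u(0)$ to $u(0)+\alpha\tau\delta\phi_1$, and then at constant speed back.

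The average of $\psi_a(u)$ over either phase therefore equals its average over this segment, up to $O(\delta^2)$. By \eqref{eq:avg}, that average is $O(\delta^2)$. The linear function $Z=\psi_D-\psi_C$ is thus $O(\delta^2)$ at the midpoint of the segment. This proves \eqref{eq:center}.

Fix $\delta$ small enough that $\hat Z^i(0)>0>\hat Z^i(\tau\delta)$ for all $i$. Choose $\zeta>0$ such that these numbers exceed $4\zeta$ in absolute value and the open ball $\mathcal U$ of radius $\zeta$ around $\hat Q(0)$ lies in $\K$. Suppose a pair of phases starts in $\mathcal U$, so that all players select $C$. By Gronwall's inequality, if $\eta$ and the partial sums of $\eta\xi$ are small enough, the algorithm tracks the imposed flow from the same starting point to within $(1-e^{-\nu\delta})\zeta$, as long as its preferred actions are the imposed ones. It ends the first phase within $2\zeta$ of $\hat Q(\tau\delta)$, so all players select $D$. By contraction, it ends the second phase in $\mathcal U$. The noise condition fails with conditional probability at most $Ke^{-\kappa/\eta}$, by the Azuma--Hoeffding inequality. A union bound over $n$ pairs of phases finishes the proof. \qed

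\paragraph{Proof of Theorems \ref{thm:main} and \ref{thm:stoch}.}
We apply Theorem~\ref{thm:general} with $l=\varepsilon/2$. Put $q=hl=\varepsilon(2-\varepsilon)/4$, so that $\rho^2=1-4q$. Let $A=T-P$, $B=R-S$ and $\Delta=R-P$. Then $0<\Delta<\min\{A,B\}$ and
\[
b=\rho A,\qquad c_1=hA+lB-\Delta,\qquad c_0=lA+hB-\Delta .
\]

\medskip\noindent\emph{Step 1: $\bar c-\rho b$ has the sign of $\varepsilon-\varepsilon^*$.}
If $A\le B$, then $c_1\le c_0$ and $\bar c-\rho b=2q(A+B)-\Delta$, as required.

Let $A>B$, and put $E=q(\sqrt A+\sqrt B)^2-\Delta$, which has the sign of $\varepsilon-\varepsilon^*$. With $p_1=h\sqrt A-l\sqrt B>0$ and $p_0=h\sqrt B-l\sqrt A$, we have
\[
c_1=p_1^2+E,\qquad c_0=p_0^2+E,\qquad hp_1+lp_0=\rho\sqrt A=\sqrt{\rho b}.
\]
If $E>0$, then $\sqrt{\bar c}=h\sqrt{c_1}+l\sqrt{c_0}>\sqrt{\rho b}$. If $E\le0$, then $l^2(\sqrt A+\sqrt B)^2\le\Delta<B$, so $p_0>0$. Hence $\sqrt{\bar c}\le\sqrt{\rho b}$, with equality exactly when $E=0$.

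\medskip\noindent\emph{Step 2: if $\varepsilon>\varepsilon^*$ and $2R\ge T+S$, then \eqref{eq:N} holds.}
If $A\le B$, then $\rho b<\bar c\le c_0$, which is enough. Let $A>B$ and $\omega=\sqrt{c_1/c_0}>1$. Since $\rho b<\bar c=c_0\big(1+h(\omega-1)\big)^2$, it suffices to prove
\begin{equation}\label{eq:goal}
h\big(1+h(\omega-1)\big)^2\le1+q+2\sqrt{q(1+h)} .
\end{equation}

Suppose $l\ge0.22$. Then
\[
\omega^2=\frac{h(T-R)+l(P-S)}{l(T-R)+h(P-S)}\le\frac hl\le\frac{39}{11}<1.89^2 .
\]
So the left side of \eqref{eq:goal} is at most $0.78\,(1+0.78\cdot0.89)^2<2.24$. The function $q(1+h)=l(1-l)(2-l)$ is concave on $[0.22,0.5]$ and exceeds $0.55^2$ at both endpoints. Also $q>0.17$. So the right side exceeds $2.27$.

Suppose $l<0.22$. The assumption $2R\ge T+S$ says that $A-B\le\Delta$. Let $Y=(T-R+P-S)/(A-B)$. From $E>0$ and $A-B=(T-R)-(P-S)$,
\begin{align*}
\frac1q&<\bigg(\sqrt{1+\frac{T-R}{\Delta}}+\sqrt{1+\frac{P-S}{\Delta}}\bigg)^2\\
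&\le\bigg(\sqrt{1+\frac{T-R}{A-B}}+\sqrt{1+\frac{P-S}{A-B}}\bigg)^2=Y+2+\sqrt{(Y+2)^2-1}.
\end{align*}
Hence $Y+2>(1+q^2)/(2q)$, that is, $Y>(\rho^2+q^2)/(2q)$. Since $\omega^2=(Y+\rho)/(Y-\rho)$ and $\rho>q$, we obtain $\omega<(\rho+q)/(\rho-q)$. Thus
\[
\omega-1<\frac{2q}{\rho-q}=\frac{2l}{1-l/h-l}<4.02\,l .
\]
Using $h^3l\le27/256$, the left side of \eqref{eq:goal} is at most
\[
h+8.04\sqrt{h^3l}\,\sqrt q+4.02^2(h^3l)\,l\le1+0.71\,l+2.62\sqrt q .
\]
Since $h>0.78$, the right side is at least $1+0.78\,l+2.66\sqrt q$. This proves \eqref{eq:goal}, and both theorems follow from Theorem~\ref{thm:general}. \qed

\paragraph{Proof of Proposition \ref{prop:unequal}.}
Player $i$, facing $j$, has $\rho_i=1-\varepsilon_i$, $b_i=g\rho_j$ and $c_0=c_1=\bar c=c:=2-g$. So $\beta:=\rho_ib_i/c=\rho_1\rho_2\,g/c$ is the same for both players. If $\beta<1$, Proposition~\ref{prop:gain} applies to each of them. The proofs of Proposition~\ref{prop:fluid} and Theorem~\ref{thm:general}(i) go through with the larger of the two values of $\lambda$ and the smaller of the two values of $l$.

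If $\beta\ge1$, let $\mu$ give probability $(1+1/\beta)/4$ to each of $(1,1)$ and $(0,0)$, and $(1-1/\beta)/4$ to each of the other two profiles. Each $x^i$ has mean $1/2$, and their covariance is $1/(4\beta)$. Let each player be indifferent at level $v_i=(b_i-c)/2$. Then
\begin{align*}
\E[F^i_C]/\alpha_i&=\tfrac12\big(\tfrac{b_i}2-c-v_i\big)+\tfrac{\rho_ib_i}{4\beta}=0,\\
\E[F^i_D]/\alpha_i&=\tfrac12\big(\tfrac{b_i}2-v_i\big)-\tfrac{\rho_ib_i}{4\beta}=0,\\
\E[x^iG^i]/\alpha_i&=\tfrac14(\beta+1)c-\tfrac12(\rho_iv_i+h_ic)=0 .
\end{align*}
This is a coupled steady state. \qed

\paragraph{Proof of Proposition \ref{prop:turns}.}
By \eqref{eq:threshold}, $\varepsilon^*(2-\varepsilon^*)\le4R$, so $\varepsilon>\varepsilon^*$ for small $R$. We first study the limiting game $R=0$. It has $b=\rho$, $c_0=l$ and $c_1=h$. In particular $v_C<v_D$, so \eqref{eq:G}, \eqref{eq:Gbound} and the invariance of $\mathcal D$ all apply.

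In this proof we undo the normalization by $\tilde P$. Action $C$ then pays $0$, and action $D$ pays the probability $\pi\ge l$ that the opponent plays $C$. Let $\chi=1-\gamma=1/10$, and describe a player by $p=\chi Q_C/l$ and $u=\chi Q_D/l$. The level $v_D$ corresponds to $u=h/\rho$, and $v_+=v_D$. While $p<u$,
\begin{equation}\label{eq:pu}
\dot u=h\chi(\pi/l-u),\qquad\dot p=l(\gamma u-p).
\end{equation}
Define
\begin{align*}
E_{\rm lo}&=\{0\le p\le1-2l,\ |u-1|\le l\},\\
E_{\rm hi}&=\{2\le p\le40,\ 50\le u\le70\}.
\end{align*}

\medskip\noindent\emph{Claim.} For small $l$ there is $t_*$ such that every fluid path from $E_{\rm lo}\times E_{\rm hi}$ is in the interior of $E_{\rm hi}\times E_{\rm lo}$ at some time before $t_*$. Up to that time the first player, Alice, has $p<u$, and the second, Bob, accumulates $\int\bar x>6$.

\medskip
We follow the path through three stages. All estimates are uniform over such paths as $l\to0$.

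\medskip\noindent\emph{Stage 1.} Both players follow \eqref{eq:pu} with $\pi=l$. Alice stays in $E_{\rm lo}$. Bob's $u$ decays exponentially toward $1$, while his $p$ moves at speed $O(l)$. After a bounded time he reaches $p=u=z_0\in[2-o(1),40+o(1)]$. Reset the clock to zero.

\medskip\noindent\emph{Stage 2.} As long as Alice has $p<u$ and Bob has $u>h/\rho$, \eqref{eq:G} shows that Bob cannot leave his indifference line on either side. Write $z$ for his common value of $p$ and $u$. Equating $\dot Q_C$ and $\dot Q_D$ shows that he plays $C$ with probability $\pi=(z-1)/(2z-1)$, and that $\dot z=-\chi z\pi$. Hence $z(z-1)=z_0(z_0-1)e^{-\chi t}$. He reaches $z=h/\rho$, where $z(z-1)=hl/\rho^2\ge l$, at time $t_e=\chi^{-1}\log(1/l)+O(1)$. Since $z(2z-1)<4000$,
\begin{equation}\label{eq:pi}
\pi(t)\ge\frac{l\,e^{\chi(t_e-t)}}{4000},\qquad\int_0^{t_e}\pi\,dt=10\log z_0+o(1).
\end{equation}
In particular, Bob's $\int\bar x$ is at least $\int_0^{t_e}(\pi-l)\,dt>6$.

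We check that Alice cannot reach $p=u$ by time $t_e$. Until she does, she has $p\ge0$ and $u\ge1-l$, and \eqref{eq:pu} gives
\begin{equation}\label{eq:p}
p(t)=p(0)+\gamma\int_0^t\pi\,ds-\frac{\gamma l}{h\chi}\big(u(t)-u(0)\big)-l\int_0^tp\,ds .
\end{equation}
So $p\le1+9\log41+o(1)<35$. By \eqref{eq:pu} and \eqref{eq:pi},
\[
u(t)\ge\frac{h\chi}{4000}\,t\,e^{\chi(t_e-t)},
\]
which tends to infinity uniformly on $[1/2,t_e]$. For $t\le1/2$, the inequality $\dot u\ge-u$ gives $\int_0^tu\le u(t)$. Hence $p(t)\le1-2l+lu(t)<u(t)$. Thus $p<u$ on all of $[0,t_e]$.

\medskip\noindent\emph{Stage 3.} After $t_e$, and while Alice has $p<u$, Bob's $u$ keeps falling. Since he remains in $\mathcal D$, he has $p<u$. Both players again follow \eqref{eq:pu} with $\pi=l$. Bob starts at $p=u=1+l/\rho$, and $\dot p\le-l/20$ while $p\ge1-2l$. So he enters the interior of $E_{\rm lo}$ within a bounded time and stays there.

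Alice's $u(t_e)$ tends to infinity and is at most $1/l$. The time her $u$ takes to fall to $60$ therefore tends to infinity and is $O(\log(1/l))$. By \eqref{eq:p}, her $p$ stays below $35$ meanwhile. When $u=60$,
\[
p=p(0)+9\log z_0+o(1)\in(6,35).
\]
This proves the Claim.

\medskip
Fix such an $l$. The conclusions of the Claim are strict inequalities, and $E_{\rm lo}\times E_{\rm hi}$ is compact. By Lemma~\ref{lem:approx}(i), there is $\sigma>0$ such that every $\sigma$-path on $[0,t_*]$ from this set satisfies them for all end times in some interval of length $\sigma$. For $\eta<\sigma$, that interval contains a multiple of $\eta$.

The field $F$ of the game with $R>0$ differs from that of the limiting game by $O(R)$, and we may use the same $\K$ and $\Lambda$ for both. For small $R$, a $\sigma/2$-path of the former on $[0,t_*]$ is thus a $\sigma$-path of the latter. By Lemma~\ref{lem:approx}(ii), the algorithms started in $E_{\rm lo}\times E_{\rm hi}$ complete a block and arrive in $E_{\rm hi}\times E_{\rm lo}$ with conditional probability at least $1-Ke^{-\kappa/\eta}$. Restart at the first such period with the roles exchanged, and take a union bound over $n$ blocks. The interior of $E_{\rm lo}\times E_{\rm hi}$ is the required open set. \qed

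\end{document}
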